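# Robust Output Regulation: An Offset-free MPC that Tolerates Slow Drift and Arbitrary Setpoint Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offset-free Model Predictive Control (MPC) has to reject disturbances from a known signal generator while keeping constraints under additional bounded noise. We study this problem for known linear plants with measured state, convex compact constraints, and generators of constants and sinusoids. We strengthen the guarantees of the robust Internal Model MPC of Brändle and Allgöwer, at the price of a longer horizon $N$. Under a finite-horizon solvability condition along the observed disturbance, the proposed MPC stays feasible and satisfies the constraints despite persistent drift and arbitrary setpoint changes. Where the optimal reachable trajectory exists and is Hölder continuous in the disturbance, it is exponentially input-to-state stable with respect to the residual of the generator equation. With unrestricted feedback policies, the solvability condition holds whenever some causal controller keeps the constraints with a disturbance margin of order $1/N$. With such policies and long horizons and data windows, no controller that tolerates slightly larger disturbances settles on a better steady state of generator type. With affine policies and polytopic data, the MPC is a linear program.

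## I. Introduction

MPC computes each input from a constrained optimal control problem, so its guarantees depend on how the prediction accounts for disturbances. Tube-based schemes treat bounded disturbances by tightening the constraints with robust positively invariant (RPI) sets [1], and artificial references extend them to unreachable setpoints [2]. Removing the offset caused by a persistent disturbance also requires a model of that disturbance in the controller [3].

For constant signals, robust offset-free schemes have been built from dynamic feedback [4], the velocity form [5], and homothetic tubes [6]. Stability of nonlinear offset-free MPC under small mismatch and small disturbance changes is shown in [7]. In [8], a drifting offset is estimated by set membership, but the stability bound involves the whole disturbance, so an offset may remain. For general signal generators, recent work gives a data-driven regulator that needs the phase of the generator and a strictly admissible steady-state input [9], and an offline design for ellipsoidal constraints [10].

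Internal Model MPC (IMMPC) [11] extends the velocity form to general generators. Its robust version by Brändle and Allgöwer [12] is the closest earlier work. Their Theorem 2 gives recursive feasibility and constraint satisfaction. For one tuning, it gives convergence of the nominal state. For another, it gives convergence of the output if the noise itself obeys the generator equation. It also admits one sufficiently small change of the generator state. It provides no rate and does not cover continuing drift or large setpoint changes. In addition, its tightening grows without bound for slow sinusoids.

In this work, we address these points for known linear plants with measured state and convex compact constraints.

- Under a solvability condition along the observed disturbance, Theorem 4 gives feasibility and constraint satisfaction with persistent drift and arbitrary output disturbances. It also gives an exponential input-to-state stability bound for the true plant, on sets where the optimal reference is Hölder continuous.
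- Theorem 5 shows that, with unrestricted policies, this condition is necessary up to a margin $O(1/N)$. For long horizons and data windows, the steady state is at least as good as any steady state of generator type reached by a causal controller that tolerates slightly larger disturbances. For the generator of constants, or of all signals of a given period, the competing controller need not settle at all.
- Theorem 6 shows that, for a long enough horizon, affine policies already cover all references of [12] and all initial conditions feasible for its standard initialization.

We are not aware of an earlier offset-free MPC whose steady state is compared with that of arbitrary safe controllers. Unlike [7], [9], [10], we do not treat plant uncertainty.

Several ingredients are known. We take the extrapolation of past disturbances from [11], [12], set-membership prediction from [8], and affine policies from [13]. Minimizing a gauge function around the reference follows [14], [15]. Our prediction averages plans with staggered end times. This idea appears in averaging fixed horizon control [16] and, for the cost, in linearly discounted MPC [17].

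*Notation.* We write $\|\cdot\|$ for the maximum norm, $\mathbb B$ for its unit ball in any dimension, and $\oplus$ for the Minkowski sum. For a sequence $s$, we set $p(z)\{s\}(t)=\sum_{i=0}^{n_p}p_is(t-i)$ and $[s]=(s_0,\dots,s_{N-1})$. The letter $c$ denotes positive constants that may change from line to line.

## II. Setup

We study the plant

$$x(t+1)=Ax(t)+Bu(t)+d_x(t),\qquad e(t)=Cx(t)+d_e(t) \tag{1}$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $e(t)\in\mathbb R^{n_e}$. The pair $y=(x,u)$ must remain in the convex compact set $\mathbb Y=\mathbb X\times\mathbb U$. Let $D>0$ be the diameter of $\mathbb X$, and let $F=[A\;\;B]$ and $G=[I\;\;0]$. State and output are measured from time $-n_p$ on. Hence $d=(d_x,d_e)$ is known up to time $t-1$ when $u(t)$ is chosen.

The generator $p(z)=\sum_{i=0}^{n_p}p_iz^{-i}$, with $p_0=1$, has $n_p$ simple roots on the unit circle. Let $\mathcal P^l$ be the finite-dimensional space of sequences $s:\mathbb Z\to\mathbb R^l$ with $p(z)\{s\}=0$, normed by $\sup_k\|s_k\|$. The shift $(Ss)_k=s_{k+1}$ is an isometry of $\mathcal P^l$. It is also recurrent: by Dirichlet's approximation theorem, $S^{t_i}\to I$ along some sequence $t_i\to\infty$.

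The state disturbance belongs to

$$\mathcal M=\{v+w \mid \|p(z)\{v\}(t)\|\le\delta,\ w(t)\in\mathbb W\ \text{ for all }t\in\mathbb Z\}. \tag{2}$$

Here $\delta\ge0$ bounds the drift per step, and $\mathbb W$ is convex and compact with $\eta\mathbb B\subseteq\mathbb W$ for some $\eta>0$. Prior knowledge may be expressed by a known set $\mathcal M_0\subseteq\mathcal M$ containing $d_x$. The signal $d_e$, which includes the setpoint, is arbitrary. In [12], $\delta=0$ and $d_e$ must also be of the form (2).

To a trajectory $r\in\mathcal P^{n+m}$ we associate the state disturbance $L_xr=GSr-Fr$ under which it solves (1), and the output $L_er=CGr$. As in [12], the regulation problem is assumed to be well posed, that is, $L=(L_x,L_e)$ is bijective. Steady-state errors are weighted by a positive definite quadratic form $V$ on $\mathcal P^{n_e}$ with $V(Se)=V(e)$. By recurrence, this is equivalent to the monotonicity required in [12].

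## III. MPC

Section III-A describes what the data reveal about future disturbances. Sections III-B and III-C construct the references and the sets that replace the RPI tube. Section III-D contains the controller and the main theorem, and Section III-E compares it with other controllers. Throughout, we fix a horizon $N\ge2$, a data window $M\ge n_p$ and a factor $\sigma>1$, and set

$$\beta=\frac{2D}{N-1},\qquad \varepsilon=\frac DN,\qquad \rho=\frac N{N+1}.$$

### A. Model

Let $\theta(t)=(\theta_x(t),\theta_e(t))\in\mathcal P^{n+n_e}$ be defined by $\theta(t)_{-i}=d(t-i)$ for $i=1,\dots,n_p$, and let $\Delta d=p(z)\{d\}$. The sequence $\theta(t+1)-S\theta(t)$ equals $\Delta d(t)$ at index $-1$ and vanishes at the indices $-n_p,\dots,-2$. Thus

$$d(t)-\theta(t)_0=\Delta d(t),\qquad \|\theta(t+1)-S\theta(t)\|\le c\|\Delta d(t)\|. \tag{3}$$

For prediction, we use all continuations consistent with the data, enlarged by the margin $\beta$:

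$$\mathcal D(t)=\{(d'(t),\dots,d'(t+N-1))\mid d'\in\mathcal M_0,\ d'(j)=d_x(j)\text{ for }-n_p\le j<t\}\oplus\beta\mathbb B .$$

This set contains the true continuation. By its definition,

$$d'\in\mathcal D(t+1),\ \|b\|\le\beta\quad\Longrightarrow\quad (d_x(t)+b,\,d'_0,\dots,d'_{N-2})\in\mathcal D(t). \tag{4}$$

The uncertainty left after $M$ samples without residual is

$$\mathcal N_M=\{[\nu]\mid \nu\in\mathcal M,\ \nu_{-1}=\dots=\nu_{-M}=0\}.$$

We define $\mathcal N_\infty$ in the same way with $\nu_j=0$ for all $j<0$, and set $\mathcal N=\sigma\mathcal N_M\oplus\beta\mathbb B$.

**Lemma 1.** The following statements hold.

i) There is $c_0>0$ such that, if $t\ge M$ and $\|\Delta d_x(j)\|\le c_0$ for $t-M\le j<t$, then $\mathcal D(t)\subseteq[\theta_x(t)]\oplus\mathcal N$. For $M=n_p$, this inclusion holds at every $t\ge0$ without further conditions.

ii) If $\sigma'>\sigma$ and $\beta<(\sigma'-\sigma)\eta$, then $\mathcal N\subseteq\sigma'\mathcal N_\infty$ for all sufficiently large $M$.

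iii) If $\delta=0$, then $\mathcal N_\infty\subseteq(\mathbb W\oplus(-\mathbb W))^N$.

*Proof.* i) Put $\psi_j=d_x(t+j)-\theta_x(t)_j$ for $-M\le j<0$, and $\psi_j=0$ otherwise. Then $\psi$ vanishes at $-n_p,\dots,-1$, and $p(z)\{\psi\}(j)=\Delta d_x(t+j)$ for $n_p-M\le j<0$. Since $p_{n_p}\ne0$, backward recursion gives $\|\psi_j\|\le(\sigma-1)\eta$ if $c_0$ is small enough. If $M=n_p$, then $\psi=0$. In both cases, $-\psi\in(\sigma-1)\mathcal M$.

The set $\mathcal M$ is convex, shift-invariant, and invariant under adding elements of $\mathcal P^n$. For any $d'\in\mathcal M$ consistent with the data, the sequence $d'(t+\cdot)-\theta_x(t)-\psi$ therefore lies in $\sigma\mathcal M$. It vanishes at $-M,\dots,-1$, which proves the inclusion.

ii) An element $v+w$ of $\mathcal M$ that vanishes at $-n_p,\dots,-1$ is determined continuously by $w$ and $p(z)\{v\}$. These elements thus form a compact set under pointwise convergence. Consequently, the sets $\mathcal N_M$ are compact and decrease to $\mathcal N_\infty$.

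The set $\mathcal N_\infty$ is convex and contains $\eta\mathbb B$. For $\kappa=(\sigma'-\beta/\eta)/\sigma>1$, the set $\kappa\mathcal N_\infty$ is hence a neighborhood of $\mathcal N_\infty$ and contains $\mathcal N_M$ for large $M$. Then $\mathcal N\subseteq(\sigma\kappa+\beta/\eta)\mathcal N_\infty=\sigma'\mathcal N_\infty$.

iii) If $v\in\mathcal P^n$ and $v_j=-w_j\in-\mathbb W$ for all $j<0$, then $v_j\in-\mathbb W$ for all $j$ by recurrence. ∎

### B. Artificial References

We call a family $f=(f_0,\dots,f_{N-1})$ of functions of $(d_0,\dots,d_{N-1})$ *causal* if $f_k$ depends only on $d_0,\dots,d_{k-1}$. The design admits either all causal families (*unrestricted policies*) or only the affine ones (*affine policies*). This choice is fixed from now on.

**Definition 1.** A policy $f$ is *safe on* $\mathcal D\subseteq\mathbb R^{nN}$ if, on all of $\mathcal D$,

$$f_k\in\mathbb Y,\quad Ff_k+d_k\in\mathbb X\quad(0\le k<N),\qquad Gf_{k+1}=Ff_k+d_k\quad(0\le k<N-1).$$

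It *supports* $r\in\mathcal P^{n+m}$ on $\mathcal D$ if, in addition, $f_0=r_0$ and $f_k\in r_k\oplus\mathbb T$ for all $k$.

The initial pair $f_0$ of a safe policy is free. The closed convex set $\mathbb T\ni0$ is a design parameter that limits the deviation from the reference. The choice $\mathbb T=\mathbb R^{n+m}$ is allowed. We define

$$\mathcal R_{\max}=\{r\in\mathcal P^{n+m}\mid\text{for each }j\in\mathbb Z,\text{ some policy supports }S^jr\text{ on }[L_xS^jr]\oplus\mathcal N\}.$$

Write the policies in this definition as functions on $\mathcal N$. Their constraints are then jointly closed and convex in $(r,f)$. By Tychonoff's theorem, the causal families with values in $\mathbb Y$ form a compact set under pointwise convergence. The affine families form a finite-dimensional, hence closed, subspace. Therefore $\mathcal R_{\max}$ is compact, convex and shift-invariant.

Let $\mathcal R\subseteq\mathcal R_{\max}$ be any set with these three properties, and let $\Theta=L_x\mathcal R\times\mathcal P^{n_e}$. For $\theta\in\Theta$, the *optimal reachable trajectory* $r^{\rm d}(\theta)$ is the minimizer of

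$$V^*(\theta)=\min\{V(L_er+\theta_e)\mid r\in\mathcal R,\ L_xr=\theta_x\}. \tag{5}$$

It is unique because $L$ is injective. Shift invariance then gives $r^{\rm d}(S\theta)=Sr^{\rm d}(\theta)$.

**Lemma 2.** The bound $\|r^{\rm d}(\theta)-r^{\rm d}(\theta')\|\le c\|\theta-\theta'\|^\alpha$ holds on the shift-invariant set $\mathcal K\subseteq\Theta$ in each of the following cases:

i) $\mathcal K=\{\theta\in\Theta\mid V^*(\theta)=0\}$ and $\alpha=1$.

ii) $\mathcal R$ is a polytope, $\mathcal K=\Theta$ and $\alpha=1$.

iii) $\mathcal K$ is a compact shift-invariant subset of the interior of $\Theta$, and $\alpha=1/2$.

*Proof.* i) Here $r^{\rm d}(\theta)=L^{-1}(\theta_x,-\theta_e)$.

ii) Adding a positive definite quadratic form in $L_xr-\theta_x$ to the cost leaves the minimizer unchanged. It turns (5) into a strictly convex quadratic program whose linear term and right-hand side are affine in $\theta$. The minimizer of such a program is continuous and piecewise affine, with finitely many pieces, on its convex domain [18]. It is therefore Lipschitz.

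iii) Choose $\varrho>0$ with $\mathcal K\oplus\varrho\mathbb B\subseteq\Theta$, and let $h=\|\theta-\theta'\|$. If $\theta_x=\theta_x'$, put $\hat r=r^{\rm d}(\theta)$. Otherwise, let $h_x=\|\theta_x'-\theta_x\|$, take $\tilde r\in\mathcal R$ with $L_x\tilde r=\theta_x'+\varrho(\theta_x'-\theta_x)/h_x$, and put

$$\hat r=\frac{\varrho\, r^{\rm d}(\theta)+h_x\tilde r}{\varrho+h_x}.$$

Then $\hat r$ is feasible for $\theta'$ and $\|\hat r-r^{\rm d}(\theta)\|\le ch$. The cost is Lipschitz on $\mathcal R\times\mathcal K$, so the cost of $\hat r$ at $\theta'$ is at most $V^*(\theta)+ch$. Exchanging $\theta$ and $\theta'$ shows $V^*(\theta)\le V^*(\theta')+ch$. Hence $\hat r$ is suboptimal for $\theta'$ by at most $2ch$. Since $V\circ L_e$ is positive definite on $\ker L_x$, we obtain $\|\hat r-r^{\rm d}(\theta')\|^2\le ch$. The claim follows because $h$ is bounded. ∎

### C. Invariant Sets

The controller starts at a time $t_{\rm s}\ge0$. We set $r(t)=r^{\rm d}(\theta(t))$ if $\theta(t)\in\Theta$, and choose $r(t)\in\mathcal P^{n+m}$ arbitrarily otherwise. A time $t$ is *regular* if $t>t_{\rm s}$, $\theta(t)\in\Theta$, and some policy supports $r(t)$ on $\mathcal D(t)$. Let

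$$\mathbb T_k(t)=\begin{cases}r(t)_k\oplus\mathbb T\oplus\varepsilon\mathbb B,&t\text{ regular},\\ \mathbb R^{n+m},&\text{otherwise},\end{cases}\qquad \mathbb K_k(t)=\bigoplus_{j=0}^{N-1-k}\mathbb T_{k+j}(t-j).$$

Each $\mathbb K_k(t)$ is the whole space or a translate of $(N-k)(\mathbb T\oplus\varepsilon\mathbb B)$. With $\mathbb K_N(t)=\{0\}$, we have

$$\mathbb K_k(t+1)=\mathbb K_{k+1}(t)\oplus\mathbb T_k(t+1). \tag{6}$$

A *plan* at time $t$ is a causal family $(y_k,q_k)_{k=0}^{N-1}$ of the chosen class that satisfies, with $y_N=0$, for all $d\in\mathcal D(t)$ and $0\le k<N$,

$$y_k\in(N-k)\mathbb Y\cap\mathbb K_k(t), \tag{7a}$$

$$Gy_{k+1}=Fy_k-q_k+(N-k-1)d_k, \tag{7b}$$

$$q_k+d_k\in\mathbb X. \tag{7c}$$

One may read $y_k$ as the sum of $N-k$ copies of the plant. In each step, one copy leaves the prediction with final state $q_k+d_k$. We denote by $\mathcal Z(t)$ the set of all values $y_0/N$ of plans at time $t$.

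**Lemma 3.** The set $\mathcal Z(t)\subseteq\mathbb Y$ is compact and convex, and the following statements hold.

i) If $f$ is safe on $\mathcal D(t)$ and $f_k\in\mathbb T_{k+j}(t-j)$ for all $j,k\ge0$ with $j+k<N$, then $f_0\in\mathcal Z(t)$.

ii) If some policy is safe on $\mathcal D(t+1)$, then every $y\in\mathcal Z(t)$ satisfies

$$(Fy+d_x(t))\oplus\varepsilon\mathbb B\subseteq G\mathcal Z(t+1). \tag{8}$$

*Proof.* The constraints (7) are closed and convex, and they bound $y_k$ and $q_k$ pointwise. Compactness and convexity follow as for $\mathcal R_{\max}$.

i) The choice $y_k=(N-k)f_k$, $q_k=Ff_k$ satisfies (7).

ii) Take a plan at time $t$ with $y_0=Ny$. Let $f$ be safe on $\mathcal D(t+1)$, and let it support $r(t+1)$ if $t+1$ is regular. In either case, $f_k\in\mathbb T_k(t+1)$. Fix $b$ with $\|b\|\le\beta$. For $d'\in\mathcal D(t+1)$, let $d\in\mathcal D(t)$ be the sequence given by (4), and define

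$$y_k'=y_{k+1}(d)+f_k(d'),\qquad q_k'=\begin{cases}q_{k+1}(d),&k<N-1,\\ Ff_{N-1}(d'),&k=N-1.\end{cases}$$

These maps are causal in $d'$, and they are affine if the plan and $f$ are. Constraint (7a) at time $t+1$ follows from (6) and convexity of $\mathbb Y$. For $k<N-1$, we have $d_{k+1}=d_k'$. This gives (7c) and

$$\begin{aligned}Gy_{k+1}'&=Fy_{k+1}-q_{k+1}+(N-k-2)d_k'+Ff_k+d_k'\\&=Fy_k'-q_k'+(N-k-1)d_k'.\end{aligned}$$

For $k=N-1$, both sides of (7b) vanish, and (7c) holds because $f$ is safe. Thus $(y',q')$ is a plan at time $t+1$. By (7b) for $k=0$, it starts at

$$Gy_0'=N(Fy+d_x(t))+(N-1)b+\big(Gf_0-q_0-d_x(t)\big).$$

The last bracket does not depend on $b$. Its norm is at most $D$, since $Gf_0$ and $q_0+d_x(t)$ lie in $\mathbb X$. Given $\|h\|\le\varepsilon$, choose

$$b=\frac{Nh-(Gf_0-q_0-d_x(t))}{N-1}.$$

Then $\|b\|\le\beta$ and $Gy_0'/N=Fy+d_x(t)+h$. ∎

### D. Robust MPC

At each time $t\ge t_{\rm s}$, the controller solves

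$$\begin{aligned}\mu(t)=\min_{u,\ \mu\in[0,1]}\ &\mu\\ \text{s.t. }\ &(x(t),u)\in\mathcal Z(t),\\ &(x(t),u)\in(1-\mu)\,r(t)_0\oplus\mu\mathcal Z(t)\end{aligned} \tag{9}$$

and applies any minimizing input. This problem is convex, and its feasible set is compact. It uses no terminal set and no precomputed feedback.

**Assumption 1.** For every $t\ge t_{\rm s}$, some policy is safe on $\mathcal D(t)$. For $t=t_{\rm s}$, it can be chosen with $Gf_0=x(t_{\rm s})$.

For $t>t_{\rm s}$, the policy may start from any state. This part of the assumption concerns only the disturbance that actually occurs and does not involve the closed loop. Theorems 5 and 6 give sufficient conditions for it.

We write $e^{\rm d}(t)=CGr(t)_0+\theta_e(t)_0$ for the optimal reachable output, and

$$\omega(t)=\max_{t-M-N\le j\le t}\|\Delta d(j)\|.$$

**Theorem 4.** Let $d_x\in\mathcal M_0$, let $d_e$ be arbitrary, and let Assumption 1 hold. Then the closed loop of (1) and (9) has the following properties.

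i) Problem (9) is feasible for all $t\ge t_{\rm s}$.

ii) The pair $y(t)$ lies in $\mathbb X\times\mathbb U$ for all $t\ge t_{\rm s}$.

iii) If the times $t-N+1,\dots,t$ are regular, then

$$y(t)\in\frac1N\sum_{j=0}^{N-1}r(t-j)_j\oplus\mathbb T\oplus\varepsilon\mathbb B .$$

If $M=n_p$, every $t>t_{\rm s}$ with $\theta(t)\in\Theta$ is regular.

iv) Let $\mathcal K$ and $\alpha$ be as in Lemma 2. There is a constant $c$, depending only on $\mathcal K$, the plant and the design, with the following property. If $t_0\ge t_{\rm s}+M+N$ and $\theta(t)\in\mathcal K$ for all $t\ge t_0-N$, then for all $t\ge t_0$,

$$\|y(t)-r(t)_0\|+\|e(t)-e^{\rm d}(t)\|\le c\rho^{t-t_0}\|x(t_0)-Gr(t_0)_0\|+c\sum_{j=t_0}^t\rho^{t-j}\omega(j)^\alpha. \tag{10}$$

v) If $\theta(t_1)\in\Theta$ and $\Delta d(t)=0$ for all $t\ge t_1$, then $y(t)-r^{\rm d}(\theta(t_1))_{t-t_1}$ and $e(t)-e^{\rm d}(t)$ are $O(\rho^t)$.

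*Proof.* i) No time up to $t_{\rm s}$ is regular. Hence Assumption 1 and Lemma 3 i) give $x(t_{\rm s})\in G\mathcal Z(t_{\rm s})$. Whenever $x(t)\in G\mathcal Z(t)$, problem (9) is feasible with $\mu=1$. The applied input satisfies $y(t)\in\mathcal Z(t)$, so (8) yields $x(t+1)\in G\mathcal Z(t+1)$.

ii) This follows from $\mathcal Z(t)\subseteq\mathbb Y$.

iii) The inclusion is (7a) for $k=0$, divided by $N$. The second claim follows from Lemma 1 i) and $r(t)\in\mathcal R_{\max}$, by restricting the supporting policy to $\mathcal D(t)$.

iv) We first show that the reference belongs to the sets $\mathcal Z$ when the residual is small. Let $t\ge t_0$, $s\in\{t,t+1\}$ and $0\le j<N$. Summing (3) gives $\|\theta(s)-S^j\theta(s-j)\|\le c\,\omega(t)$. By Lemma 2,

$$\|r(s)-S^jr(s-j)\|\le c\,\omega(t)^\alpha. \tag{11}$$

Choose $c_1\in(0,\min\{c_0,1\}]$ such that the right-hand side is at most $\varepsilon$ when $\omega(t)\le c_1$. Suppose for now that $\omega(t)\le c_1$. By Lemma 1 i), some policy $f$ supports $r(s)$ on $\mathcal D(s)$. By (11), it satisfies $f_k\in r(s)_k\oplus\mathbb T\subseteq\mathbb T_{k+j}(s-j)$. Lemma 3 i) gives $r(s)_0\in\mathcal Z(s)$ for $s=t$ and $s=t+1$.

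Next, we bound $\mu(t+1)$. The set $\mathcal C=G\mathcal Z(t+1)-Gr(t+1)_0$ is convex and contains the origin. Since $r(t+1)_0\in\mathcal Z(t+1)$, the second constraint in (9) at time $t+1$ implies the first. Thus, for any $\lambda\ge0$,

$$x(t+1)-Gr(t+1)_0\in\lambda\mathcal C\quad\Longrightarrow\quad\mu(t+1)\le\lambda. \tag{12}$$

For $y\in\mathcal Z(t)$, put $a(y)=Fy+d_x(t)-Gr(t+1)_0$. By (8), we have $a(y)\oplus\varepsilon\mathbb B\subseteq\mathcal C$ and $\|a(y)\|\le D$. Extending $a(y)$ by the length $\varepsilon$ in its own direction shows

$$a(y)\in\frac{\|a(y)\|}{\|a(y)\|+\varepsilon}\,\mathcal C\subseteq\min\Big\{\rho,\frac{\|a(y)\|}{\varepsilon}\Big\}\,\mathcal C. \tag{13}$$

By (9), $y(t)=(1-\mu(t))r(t)_0+\mu(t)y'$ for some $y'\in\mathcal Z(t)$. Therefore

$$x(t+1)-Gr(t+1)_0=(1-\mu(t))\,a(r(t)_0)+\mu(t)\,a(y').$$

Moreover, $L_xr(t)=\theta_x(t)$ and (3) give

$$a(r(t)_0)=\Delta d_x(t)+G\big(Sr(t)-r(t+1)\big)_0 ,$$

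whose norm is at most $c\,\omega(t)^\alpha$ by (11). Combining this with (12) and (13) yields

$$\mu(t+1)\le\rho\,\mu(t)+c\,\omega(t)^\alpha. \tag{14}$$

If instead $\omega(t)>c_1$, then $\mu(t+1)\le1\le(\omega(t)/c_1)^\alpha$. Hence (14) holds for all $t\ge t_0$.

For the initial value, (8) at time $t_0-1$ gives $x(t_0)\oplus\varepsilon\mathbb B\subseteq G\mathcal Z(t_0)$. If $\omega(t_0)\le c_1$, then $r(t_0)_0\in\mathcal Z(t_0)$, and the argument for (12) and (13) applies at time $t_0$. In both cases,

$$\mu(t_0)\le\|x(t_0)-Gr(t_0)_0\|/\varepsilon+(\omega(t_0)/c_1)^\alpha .$$

Since $\|y(t)-r(t)_0\|\le\mu(t)\operatorname{diam}\mathbb Y$, iterating (14) bounds the first term in (10). For the second term, we use

$$e(t)-e^{\rm d}(t)=CG(y(t)-r(t)_0)+\Delta d_e(t)$$

and $\|\Delta d_e(t)\|\le c\,\omega(t)^\alpha$. The latter is immediate for $\alpha=1$. For $\alpha=1/2$, it holds because $\|\Delta d(t)\|\le\|\theta(t+1)-S\theta(t)\|\le\operatorname{diam}\mathcal K$.

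v) For $t\ge t_1$, we have $\theta(t)=S^{t-t_1}\theta(t_1)\in\Theta$ and $r(t)=S^{t-t_1}r(t_1)$. For large $t$, both sides of (11) vanish, so Lemma 2 is not needed. The rest of the proof of iv) gives $\mu(t+1)\le\rho\mu(t)$ and hence the claim. ∎

All five statements hold for the same controller. In i) and ii), the generator state may drift at every step and the setpoint may jump by any amount. The input of (10) is $p(z)\{d\}$, so the asymptotic error depends on the rate of the drift and not on its accumulated size. In particular, under the conditions of iv), $p(z)\{d\}\to0$ implies $e-e^{\rm d}\to0$, without any summability requirement. Statement iii) bounds the true state under persistent noise. It takes the place of the convergence of the nominal state in [12], although it needs regular times, which that result does not.

With affine policies, polyhedral $\mathbb X,\mathbb U,\mathbb W,\mathbb T$ and $\mathcal M_0=\mathcal M$, problem (9) is a linear program. To see this, scale the second plan by $\mu$ and dualize the robust constraints as in [13]. Its size is polynomial in $N$ and in the number of stored samples. If, in addition, the roots of $p$ are roots of unity, then $\mathcal R_{\max}$ is a polytope. For other frequencies it is described by infinitely many constraints, and a simpler subset $\mathcal R$ may be used. With unrestricted policies, (9) is infinite-dimensional.

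The memory can be bounded. The proof of Theorem 4 uses only (4), Lemma 1 i), and the fact that $\mathcal D(t)$ contains the true continuation. These persist if (2) is imposed only on each window of length $M+N$ that ends at one of the times $t,\dots,t+N-1$. Assumption 1 is then needed for the resulting larger sets.

### E. Comparison with Other Controllers

We first compare with arbitrary deterministic causal controllers. They may be nonlinear and time-varying, and may use both $x$ and $e$.

Let $\theta\in\mathcal P^{n+n_e}$ and $d_e=\theta_e$. We call a controller, together with an initial state, *$\sigma'$-safe along $\theta$* if the following holds for each $t\ge0$. Whenever $d_x$ equals $\theta_x$ before time $t$ and continues with an element of $[S^t\theta_x]\oplus\sigma'\mathcal N_\infty$, the constraints hold up to time $t+N$. These continuations are exactly those that the model $\sigma'\mathcal M$ still allows after the entire past of $\theta_x$ has been observed. The controller may be tailored to $\theta$.

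**Theorem 5.** Let the policies be unrestricted, or let both the policies and the controllers below be affine. In ii) and iii), let $\mathbb T=\mathbb R^{n+m}$, $\mathcal R=\mathcal R_{\max}$ and $\mathcal N\subseteq\sigma'\mathcal N_\infty$.

i) Suppose that, for some fixed $d_e$, a causal controller keeps $y(t)\in\mathbb Y$ for all $t\ge0$ under every state disturbance $d'(t)+b(t)$, $t\ge0$, where $d'\in\mathcal M_0$ is consistent with the initial data and $\|b(t)\|\le\beta$. Then Assumption 1 holds with $t_{\rm s}=0$.

ii) Suppose that a controller is $\sigma'$-safe along $\theta$, and that its response to $d=\theta$ satisfies $y(t)-r_t\to0$ for some $r\in\mathcal P^{n+m}$. Then $\theta\in\Theta$ and $V(L_er+\theta_e)\ge V^*(\theta)$.

iii) Let $p(z)=1-z^{-n_p}$ and $V(e)=\frac1{n_p}\sum_{j=0}^{n_p-1}e_j^\top Pe_j$ with $P\succ0$. If a controller is $\sigma'$-safe along $\theta$, then $\theta\in\Theta$, and its response to $d=\theta$ satisfies

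$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}e(t)^\top Pe(t)\ge V^*(\theta).$$

*Proof.* i) Run the controller on the actual $d_x$ until time $t$. Its next $N$ state-input pairs, viewed as functions of the continuation, form a safe policy on $\mathcal D(t)$. This policy is affine if the controller is. For $t=0$, it starts at $x(0)$.

ii) Let $\mathcal G$ be the set of pairs $(y,\bar d)\in\mathbb Y\times\mathbb R^{nN}$ for which some policy with $f_0=y$ is safe on $\bar d\oplus\mathcal N$. It is closed and convex by the argument used for $\mathcal R_{\max}$. As in i), $\sigma'$-safety and $\mathcal N\subseteq\sigma'\mathcal N_\infty$ give

$$(y(t),[S^t\theta_x])\in\mathcal G\qquad\text{for all }t\ge0. \tag{15}$$

Fix $j\in\mathbb Z$ and take $t=t_i+j$ with $S^{t_i}\to I$. Passing to the limit in (1) and (15) yields $(L_xr)_j=(\theta_x)_j$ and $(r_j,[S^j\theta_x])\in\mathcal G$. Hence $r\in\mathcal R_{\max}$, and $r$ is feasible in (5).

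iii) Since $e$ is bounded, the limit inferior is attained along times $T=Kn_p$. Along a further subsequence, the averages $\frac1K\sum_{i=0}^{K-1}y(in_p+j)$ converge to points $r_j$ for all $j\ge0$. Boundedness of $y$ makes $r$ periodic with period $n_p$, so it extends to an element of $\mathcal P^{n+m}$. Averaging (1) and (15) shows that $r$ is feasible in (5). By Jensen's inequality, the limit inferior is at least $V(L_er+\theta_e)\ge V^*(\theta)$. ∎

By Lemma 1 ii), the condition $\mathcal N\subseteq\sigma'\mathcal N_\infty$ can be met for every $\sigma'>1$: choose $\sigma\in(1,\sigma')$, then $N$, then $M$. Under Assumption 1, the MPC attains the value $V^*(\theta)$ by Theorem 4 v). For $\delta=0$, Lemma 1 iii) shows that its references then need a back-off only against $\sigma'(\mathbb W\oplus(-\mathbb W))$, whatever the frequencies of the generator.

We now turn to [12]. Consider a design of that scheme with horizon $N_0$, reference factor $\sigma_0>1$, and convex state noise set $\mathbb W_0$. Let $\Phi$ be its Schur stable error matrix and $\mathbb S$ the closed convex hull of its RPI set. In its notation, put

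$$H=\begin{bmatrix}I&0\\K_x+D_{\rm c}C&C_{\rm c}\end{bmatrix},\qquad J=\begin{bmatrix}I\\0\end{bmatrix},$$

so that $GH\Phi=FH$ and $GHJ=I$. The construction in [12, Sec. III-C] gives $\Phi\mathbb S\oplus J\mathbb E\subseteq\mathbb S$, and hence $0\in\mathbb S$, where

$$\mathbb E=\operatorname{conv}\{w-s_k\mid w\in\mathbb W_0,\ k\ge0,\ s\in\mathcal P^n,\ s_{-1},\dots,s_{-n_p}\in\mathbb W_0\}.$$

For nonsymmetric noise sets, we take the estimation error with the sign that follows from its definition in [12]. The state-input parts of all artificial references of [12] lie in

$$\mathcal R_0=\{r\in\mathcal P^{n+m}\mid r_k\oplus\sigma_0H\mathbb S\subseteq\mathbb Y\text{ for all }k\}.$$

Finally, let $\gamma$ bound the absolute values of the impulse response of $1/p(z)$.

**Theorem 6.** Use affine policies, and let $1<\sigma<\sigma_0$, $\sigma_0H\mathbb S\subseteq\mathbb T$, and

$$\beta\mathbb B\subseteq(\sigma_0-\sigma)\mathbb W_0,\qquad \mathbb W\oplus\gamma(N+N_0)\delta\,\mathbb B\subseteq\mathbb W_0. \tag{16}$$

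i) It holds that $\mathcal R_0\subseteq\mathcal R_{\max}$.

ii) Suppose the problem of [12] is feasible at time $0$ with its standard initialization $\bar{\mathbf v}(0)=T_v\xi(0)$. If $\delta>0$, suppose also that $\theta_x(t)\in L_x\mathcal R_0$ for all $t>N_0$. Then following that initial solution, with the tube feedback driven by $d_x$ alone, keeps the constraints until $t_{\rm s}=N_0$, and Assumption 1 holds from that time.

*Proof.* Let $d'=v+w\in\mathcal M$, and let $s\in\mathcal P^n$ satisfy $s_{-i}=d'(t-i)$ for $i=1,\dots,n_p$. Then $d'(t+k)-s_k$ equals $w(t+k)$, minus the extrapolation of $w(t-n_p),\dots,w(t-1)$, plus a drift term of norm at most $\gamma(k+1)\delta$. By (16),

$$d'(t+k)-s_k\in\mathbb E\qquad\text{for }0\le k<N+N_0, \tag{17}$$

and for all $k\ge0$ if $\delta=0$. Since $\mathbb W_0\subseteq\mathbb E$, we also have $\sigma\mathbb E\oplus\beta\mathbb B\subseteq\sigma_0\mathbb E$.

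For $r\in\mathcal R_0$ and $\zeta_0\in\sigma_0\mathbb S$, consider the affine policy

$$f_k=r_k+H\zeta_k,\qquad \zeta_{k+1}=\Phi\zeta_k+J\big(d_k-(L_xr)_k\big). \tag{18}$$

On $[L_xr]\oplus(\sigma_0\mathbb E)^N$, it follows the plant dynamics and keeps $\zeta_k\in\sigma_0\mathbb S$. It is therefore safe on this set, and it supports $r$ if $\zeta_0=0$.

i) By (17), $\mathcal N_M\subseteq\mathbb E^N$, so $\mathcal N\subseteq(\sigma_0\mathbb E)^N$. Now apply (18) with $\zeta_0=0$ to each shift of $r$.

ii) The initial solution provides $\zeta(0)\in\mathbb S$ and a nominal trajectory $\bar y_t$ for the disturbance $\theta_x(0)$. They satisfy $x(0)=G(\bar y_0+H\zeta(0))$ and $\bar y_t\oplus H\mathbb S\subseteq\mathbb Y$. Moreover, $\bar y_t=r_t$ for $t\ge N_0$, where $r\in\mathcal R_0$ and $L_xr=\theta_x(0)$. For $t<N_0$, apply the input given by

$$y(t)=\bar y_t+H\zeta(t),\qquad \zeta(t+1)=\Phi\zeta(t)+J\big(d_x(t)-\theta_x(0)_t\big).$$

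By (17), $\zeta(t)\in\mathbb S$ for $t\le N_0$, so the constraints hold. Again by (17), the inclusion

$$\mathcal D(t)\subseteq[L_xS^tr]\oplus(\sigma_0\mathbb E)^N$$

holds for $t=N_0$, and for all $t$ if $\delta=0$. The policy (18) for $S^{N_0}r$ with $\zeta_0=\zeta(N_0)$ is thus safe on $\mathcal D(N_0)$ and starts at $x(N_0)$.

For $t>N_0$, we use (18) with $\zeta_0=0$. If $\delta=0$, we take the reference $S^tr$. If $\delta>0$, we take a reference in $\mathcal R_0$ with disturbance $\theta_x(t)$ and apply (17) at time $t$. ∎

In the setting of [12], $\delta=0$ and $\mathbb W=\mathbb W_0$, so (16) only asks for a long horizon. If moreover $\Delta d=0$, as in [12, Theorem 2 iv)], then Theorem 4 v) with $\mathcal R=\mathcal R_{\max}$ gives exponential convergence to a reference whose cost is no larger than in [12].

If $\mathbb W=\sigma_1\mathbb W_0$ with $0<\sigma_1<1$, as in [12, Theorem 2 v)], and $\eta_0\mathbb B\subseteq\mathbb W_0$, then the second condition in (16) holds for

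$$\delta\le\frac{(1-\sigma_1)\eta_0}{\gamma(N+N_0)}.$$

A change of this size is admissible at every time step, for as long as the measured disturbance admits a reference in $\mathcal R_0$.

## IV. Example

In this section, we show by direct calculation how large the gain in the steady state can be. Consider

$$x(t+1)=u(t)+d_x(t),\qquad e(t)=x(t)+d_e(t)$$

with $\mathbb X=\mathbb U=[-500,500]$, $x(0)\in\mathbb X$, $\mathbb W=[-1,1]$ and $\delta=0$. The generator is $p(z)=1-2\cos(\varphi)z^{-1}+z^{-2}$ with $\varphi=0.01$. The signals that actually occur are $d_x=0$ and $d_e(t)=-497\cos(\varphi t)$.

The sequence $s_k=\sin(\varphi(k+3/2))/\sin(\varphi/2)$ has $s_{-1}=1$, $s_{-2}=-1$ and amplitude above $200$. Since $\varphi/\pi$ is irrational, its phases are dense, and $[-201,201]\subseteq\mathbb E\subseteq GH\mathbb S$. Every reference in $\mathcal R_0$ thus has state amplitude at most $299$. For any gain and horizon, the optimal reachable output of [12], if it exists, has amplitude at least $198$.

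For the proposed MPC, take affine policies, $\mathbb T=\mathbb R^2$, $\mathcal R=\mathcal R_{\max}$, $\sigma=1.2$, $M=316$ and $N=4001$, so that $\beta=1/2$. A sinusoid of frequency $\varphi$ with two consecutive samples in $[-1,1]$ has amplitude at most $1/\sin(\varphi/2)<201$. All entries of $\mathcal D(t)$ are therefore bounded by $203$, and the policy with $u=0$ verifies Assumption 1.

The window covers more than half a period. A sinusoid bounded by $1$ on it has amplitude at most $1/\cos(\varphi/2)<1.001$. The entries of $\mathcal N$ are hence bounded by $1.2\cdot2.001+0.5<3$. It follows that every shift of the reference with state $497\cos(\varphi t)$ and input $497\cos(\varphi(t+1))$ is supported by its own open-loop input. Thus $V^*=0$, and $e(t)\to0$ exponentially by Theorem 4 v).

The back-off drops from at least $201$ to $3$. No robustly safe controller can use less than $2$, because after any record of zeros the next value of $d_x$ may be anywhere in $[-2,2]$.

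## V. Conclusion

We presented an offset-free MPC for known linear plants with measured state and convex compact constraints. Under a finite-horizon solvability condition, it keeps the constraints despite persistent drift and arbitrary setpoint changes. On the sets of Lemma 2, it is exponentially input-to-state stable with respect to the residual of the generator equation. With unrestricted policies, the condition and the resulting steady state are optimal up to arbitrarily small margins, in the sense of Theorem 5. The price is a horizon inversely proportional to the margin. Shorter horizons and uncertain plant matrices are left for future work.
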